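\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{remark}{\bf Remark}
\newtheorem{Algorithm}{\bf Algorithm}
\newcommand{\eb}{\bar{\varepsilon}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\I}[1]{\mathbb{I}_{[#1]}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Short Proof of Practical Exponential Stability for Multi-Step
Data-Driven MPC of Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the robust stability theorem of Berberich,
K\"ohler, M\"uller, and Allg\"ower for multi-step data-driven model
predictive control (MPC) with terminal equality constraints. Their
setting is unchanged: a minimal linear time-invariant (LTI) system,
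bounded output noise, persistently exciting data, a horizon of at least
twice the system order, and constraints on the input only, with the
origin in their interior. Any given sublevel set of their Lyapunov
function is shown to be a region of practical exponential stability if
the slack penalty is large and the noise is small, both absolutely and
relative to the excitation. The proof writes the Lyapunov function as a
squared norm plus the regularizers, and observes that the regularizers
bound the distance from the prediction to the subspace of system
trajectories. One linear-algebra argument then replaces the prediction
error estimates and the sensitivity analysis of earlier proofs.
\end{abstract}

\section{Introduction}
A single persistently exciting experiment determines all trajectories of
a given length of a controllable LTI system~\cite{Willems05}. Predictive
controllers can therefore be built from Hankel matrices of measured
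signals~\cite{Yang15,Coulson19}. Closed-loop guarantees for such a
controller were first obtained by Berberich, K\"ohler, M\"uller, and
Allg\"ower~\cite{BKMA21}; see~\cite{Overview} for a survey of later work.
Their main result~\cite[Theorem~3]{BKMA21} is practical exponential
stability of a regularized multi-step scheme under small output noise.
It is derived from a value function bound, two prediction error bounds,
a feasibility result, and a long term-by-term comparison of successive
costs.

The shortest alternative analysis known to us is~\cite{BKMA22}. It
compares the noisy optimizer with the nominal one through sensitivity
analysis of quadratic programs, and then proves inherent robustness of
nominal MPC. This modular approach requires a compact polytopic input
set, a linear independence constraint qualification, and a slack weight
that grows as the noise bound shrinks, so it does not
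recover~\cite[Theorem~3]{BKMA21} as stated. Schemes without terminal
ingredients are treated in~\cite{Bongard} by means of prediction error
bounds. The recent study~\cite{Yang26} of general terminal ingredients
uses both prediction error bounds and continuity of the optimizer.

In this paper, we prove~\cite[Theorem~3]{BKMA21} under its original
assumptions, with the original Lyapunov function, and without either of
these tools. The main idea is to regard the usual deadbeat correction of
a prediction as a linear map. This map leaves exact predictions
unchanged. By linearity alone, it moves any other prediction by at most
a constant times its distance to the system trajectories, and that
distance can be read off from the cost. Since the cost is essentially a
squared norm, the cost comparison reduces to one triangle inequality.

Several ingredients are not new. From~\cite{BKMA21} we take the Lyapunov
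function, the shifted candidate with a deadbeat tail, the candidates for
the Hankel coefficients and the slack, and the extension of a local
upper bound to a sublevel set. The linear-algebra step is the elementary
equality case of Hoffman's error bound~\cite{Hoffman52}. Square roots of
MPC value functions are used, e.g., in~\cite{Zanelli21,Schiller26}.
Absorbing proportional errors into the decay rate is also
familiar~\cite{BKMA21,Kuntz24,Bold26}.

Section~\ref{sec:prelim} fixes the notation and states the one external
result we use. Section~\ref{sec:robust} recalls the scheme and contains
the complete proof. An example in Section~\ref{sec:example} explains the
lower bound on the slack weight, and Section~\ref{sec:conclusion}
concludes.

\section{Preliminaries}\label{sec:prelim}
We write $\I{a,b}=\{a,\dots,b\}$ and $\nrm{x}_P^2=x^\top Px$. The vector
$x_{[a,b]}$ stacks $x_a,\dots,x_b$. For a sequence $x_0,\dots,x_{N-1}$,
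the Hankel matrix $H_j(x)$ has the columns $x_{[i,i+j-1]}$,
$i\in\I{0,N-j}$. The unknown plant is
\begin{align}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
\end{align}
where $x_k\in\mathbb{R}^n$, $u_k\in\mathbb{R}^m$, $y_k\in\mathbb{R}^p$,
$(A,B)$ is controllable, and $(A,C)$ is observable.

\begin{definition}
A \emph{trajectory} is an input-output sequence that
satisfies~\eqref{eq:sys} for some state sequence. An input sequence $u$
is \emph{persistently exciting of order $j$} if $H_j(u)$ has full row
rank.
\end{definition}

By observability, $n$ consecutive samples of a trajectory determine,
linearly, the state at the first of these instants. By controllability,
there is a matrix $K\in\mathbb{R}^{mn\times n}$ such that the $n$ inputs
stacked in $Kx$ steer any state $x$ to zero. Beyond these two facts, we
only need the rank condition of Willems et al., which already enters the
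statement of the stability theorem.

\begin{theorem}[{\cite[Corollary~2]{Willems05}}]\label{thm:rank}
Let $\{u^d_k,y^d_k\}_{k=0}^{N-1}$ be a trajectory with state sequence
$x^d$. If $u^d$ is persistently exciting of order $L+2n$, then
\begin{align*}
H_{ux}=\begin{bmatrix}H_{L+n}(u^d)\\H_1(x^d_{[0,N-L-n]})\end{bmatrix}
\end{align*}
has full row rank.
\end{theorem}

As in~\cite{BKMA21}, the level of excitation is measured by
$c_{pe}=\nrm{H_{ux}^\dagger}_2^2$, where
$H_{ux}^\dagger=H_{ux}^\top(H_{ux}H_{ux}^\top)^{-1}$.

\section{Robust data-driven MPC}\label{sec:robust}
Section~\ref{sec:scheme} describes the controller and its Lyapunov
function. We then prove two lemmas, one about the plant alone
(Section~\ref{sec:deadbeat}) and one about the data
(Section~\ref{sec:bounds}). They are combined in
Section~\ref{sec:stability}.

\subsection{Robust MPC scheme}\label{sec:scheme}
The task in~\cite[Theorem~3]{BKMA21} is to stabilize the origin subject
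to $u_t\in\mathbb{U}$, where $0\in\operatorname{int}\mathbb{U}$. The
output is unconstrained. The controller has a recorded trajectory of
length $N$ with noisy outputs $\tilde y^d_k=y^d_k+\varepsilon^d_k$, and
it measures $\tilde y_k=y_k+\varepsilon_k$ online. Here,
$\nrm{\varepsilon^d_k}_\infty\le\eb$ and
$\nrm{\varepsilon_k}_\infty\le\eb$ with $\eb>0$. Let
\begin{align*}
\xi_t=(u_{[t-n,t-1]},y_{[t-n,t-1]}),\quad
\tilde\xi_t=(u_{[t-n,t-1]},\tilde y_{[t-n,t-1]}),
\end{align*}
and $\ell(u,y)=\nrm{u}_R^2+\nrm{y}_Q^2$ with $Q,R\succ0$. The problem
solved at time $t$ is
\begin{subequations}\label{eq:mpc}
\begin{align}
\min_{\alpha,\sigma,\bar u,\bar y}\;&
\sum_{k=0}^{L-1}\ell(\bar u_k,\bar y_k)
+\lambda_\alpha\eb\nrm{\alpha}_2^2+\lambda_\sigma\nrm{\sigma}_2^2\\
\text{s.t.}\;\;&
\begin{bmatrix}\bar u\\\bar y+\sigma\end{bmatrix}
=\begin{bmatrix}H_{L+n}(u^d)\\H_{L+n}(\tilde y^d)\end{bmatrix}\alpha,
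\label{eq:hankel}\\
&(\bar u_{[-n,-1]},\bar y_{[-n,-1]})=\tilde\xi_t,\label{eq:init}\\
&(\bar u_{[L-n,L-1]},\bar y_{[L-n,L-1]})=0,\\
&\bar u_k\in\mathbb{U},\quad k\in\I{0,L-1},\label{eq:input}\\
&\nrm{\sigma_k}_\infty\le\eb(1+\nrm{\alpha}_1),\quad k\in\mathbb{S},
\label{eq:slack}
\end{align}
\end{subequations}
where $\bar u,\bar y,\sigma$ are indexed by $\I{-n,L-1}$.
In~\cite{BKMA21}, the problem is stated with $\mathbb{S}=\I{0,L-1}$,
while the feasibility proof there also applies~\eqref{eq:slack} for
$k<0$. To cover both readings, we allow any
$\mathbb{S}\subseteq\I{-n,L-1}$.

The optimal value is denoted by $J_L^*(\tilde\xi_t)$, and it is $+\infty$
if the problem is infeasible. As in~\cite{BKMA21}, a feasible problem is
understood to have a minimizer, which is automatic for closed
$\mathbb{U}$. Any minimizer may be used.

\begin{Algorithm}[$n$-step scheme of~\cite{BKMA21}]\label{alg}
\normalfont For $t=0,n,2n,\dots$, compute a minimizer of~\eqref{eq:mpc}
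and set $u_{t+k}=\bar u_k$ for $k\in\I{0,n-1}$.
\end{Algorithm}

\begin{assumption}\label{ass:pe}
Persistence of excitation of order $L+2n$ holds for $u^d$.
\end{assumption}

\begin{assumption}\label{ass:L}
$L\ge2n$.
\end{assumption}

The Lyapunov function of~\cite{BKMA21} is
\begin{align*}
V_t=J_L^*(\tilde\xi_t)+\gamma W(\xi_t).
\end{align*}
Here, $W(\xi)=\nrm{\xi}_P^2$ with $P\succ0$ is any function for which
there are $c_1,c_2>0$ such that, along all trajectories,
\begin{align*}
W(\xi_{k+1})-W(\xi_k)\le-\tfrac12\nrm{\xi_k}_2^2
+c_1\nrm{u_k}_2^2+c_2\nrm{y_k}_2^2.
\end{align*}
One example is $W(\xi_k)=\sum_{j=1}^n(n+1-j)\nrm{(u_{k-j},y_{k-j})}_2^2$
with $c_1=c_2=n$ (compare~\cite[Proposition~1]{Bold26}). We fix any
$\gamma>0$ with $\gamma c_1I\preceq R$ and $\gamma c_2I\preceq Q$, which
includes the value chosen in~\cite{BKMA21}. Summation over $n$ steps
gives
\begin{align}\label{eq:ioss}
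\gamma W(\xi_{t+n})-\gamma W(\xi_t)-\sum_{k=t}^{t+n-1}\ell(u_k,y_k)
\le-\frac\gamma2\nrm{\xi_t}_2^2.
\end{align}

\subsection{Deadbeat completion}\label{sec:deadbeat}
We work with input-output sequences $z=(z^u,z^y)$ indexed by
$\I{-n,L-1}$, and we call $z_{[-n,-1]}=(z^u_{[-n,-1]},z^y_{[-n,-1]})$ the
\emph{past} of $z$. Since $P,Q,R\succ0$,
\begin{align*}
\nrm{z}_V^2\coloneqq\gamma W(z_{[-n,-1]})
+\sum_{k=0}^{L-1}\ell(z^u_k,z^y_k)
\end{align*}
defines a norm on these sequences. Let $\mathcal{B}$ be the subspace of
trajectories, and let $\dist(z,\mathcal{B})$ be the Euclidean distance to
it. Let $\mathcal{Z}$ be the subspace of sequences whose past is a
trajectory and whose last $n$ samples are zero.

For $z\in\mathcal{Z}$ and $j\in\{0,L-n\}$, define $T_jz\in\mathcal{B}$ as
follows. It has the same past as $z$ and the same inputs before time
$j$. If $x_j$ denotes its state at time $j$, its next $n$ inputs are
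$Kx_j$, and any remaining inputs are zero. Thus, $T_j$ is linear, and
the state of $T_jz$ vanishes from time $j+n$ on.

\begin{lemma}\label{lem:linear}
Let Assumption~\ref{ass:L} hold. There is $c>0$, independent of the data
and of $\lambda_\alpha,\lambda_\sigma,\eb$, such that
\begin{subequations}
\begin{align}
\nrm{(w^u,x_{-n})}_2&\le c\nrm{w}_V,\label{eq:c1}\\
\nrm{T_0z}_V&\le c\nrm{z_{[-n,-1]}}_2,\label{eq:c2}\\
\nrm{T_{L-n}z-z}_V&\le c\dist(z,\mathcal{B})\label{eq:c3}
\end{align}
\end{subequations}
for all $w\in\mathcal{B}$ with initial state $x_{-n}$ and all
$z\in\mathcal{Z}$.
\end{lemma}
\begin{proof}
Linear maps between finite-dimensional spaces are bounded. This
gives~\eqref{eq:c1}, and also~\eqref{eq:c2} because $T_0z$ depends only
on the past of $z$.

If $z\in\mathcal{Z}\cap\mathcal{B}$, then its state at time $L-n$ is zero
by observability. The deadbeat inputs are then zero, as are the last $n$
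inputs of $z$, so $T_{L-n}z=z$. Let $\Pi$ be the orthogonal projection
onto $\mathcal{B}^\perp$, restricted to $\mathcal{Z}$. We have shown that
$T_{L-n}-I$ vanishes on $\ker\Pi=\mathcal{Z}\cap\mathcal{B}$. Hence,
$T_{L-n}-I=F\Pi$ for some linear map $F$, and~\eqref{eq:c3} follows from
$\nrm{\Pi z}_2=\dist(z,\mathcal{B})$.
\end{proof}

\subsection{Bounds from the regularized cost}\label{sec:bounds}
We call a sequence $z$ \emph{admissible at time $t$} if its past is
$\xi_t$, its last $n$ samples are zero, and $z^u_k\in\mathbb{U}$ for
$k\ge0$. Such a sequence lies in $\mathcal{Z}$, but it need not be a
trajectory. Define
\begin{align*}
e_t=(\varepsilon_{[t-n,t-1]},0)\in\mathbb{R}^{p(L+n)},\qquad
\eta_t=\lambda_\sigma\nrm{e_t}_2^2.
\end{align*}
The next lemma contains everything we need to know about the data.

\begin{lemma}\label{lem:data}
Let Assumptions~\ref{ass:pe} and~\ref{ass:L} hold, and let
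$\lambda_\alpha,\lambda_\sigma>0$ satisfy
\begin{align}\label{eq:small}
p(L+n)N\lambda_\sigma\eb\le\lambda_\alpha.
\end{align}
\begin{itemize}
\item[(a)] If $w\in\mathcal{B}$ is admissible at time $t$,
then~\eqref{eq:mpc} is feasible and
\begin{align*}
V_t\le(1+3c^2\lambda_\alpha c_{pe}\eb)\nrm{w}_V^2+2\eta_t.
\end{align*}
\item[(b)] For any minimizer of~\eqref{eq:mpc}, the sequence
$z=(\bar u,\bar y-e_t)$ is admissible at time $t$ and
\begin{align*}
\nrm{z}_V^2\le V_t,\qquad
\dist(z,\mathcal{B})^2\le\frac{3}{\lambda_\sigma}(V_t+\eta_t).
\end{align*}
\end{itemize}
\end{lemma}
\begin{proof}
Let $H$ stack the noise-free matrices $H_{L+n}(u^d)$ and $H_{L+n}(y^d)$.
For every $\alpha$, $H\alpha$ is the trajectory whose input and initial
state are given by $H_{ux}\alpha$. The matrix $E=H_{L+n}(\varepsilon^d)$
has at most $p(L+n)N$ entries, each bounded by $\eb$ in modulus.
Therefore,~\eqref{eq:small} implies
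\begin{align}\label{eq:dominate}
\lambda_\sigma\nrm{E\alpha}_2^2\le\lambda_\alpha\eb\nrm{\alpha}_2^2.
\end{align}
In the variable $z=(\bar u,\bar y-e_t)$, the
constraints~\eqref{eq:init}--\eqref{eq:input} say that $z$ is admissible
at time $t$, the constraint~\eqref{eq:hankel} reads
\begin{align}\label{eq:identity}
z-H\alpha=(0,\;E\alpha-\sigma-e_t),
\end{align}
and $V_t$ is the minimum of
\begin{align}\label{eq:cost}
\nrm{z}_V^2+\lambda_\alpha\eb\nrm{\alpha}_2^2
+\lambda_\sigma\nrm{\sigma}_2^2.
\end{align}

\noindent\textbf{(a).} Take $z=w$, $\alpha=H_{ux}^\dagger(w^u,x_{-n})$,
and $\sigma=E\alpha-e_t$, where $x_{-n}$ is the initial state of $w$. By
Theorem~\ref{thm:rank}, $H\alpha=w$, so~\eqref{eq:identity} holds. Also,
$\nrm{\sigma}_\infty\le\eb\nrm{\alpha}_1+\eb$, which
gives~\eqref{eq:slack}. By~\eqref{eq:dominate}, the
value~\eqref{eq:cost} is at most
$\nrm{w}_V^2+3\lambda_\alpha\eb\nrm{\alpha}_2^2+2\eta_t$. Finally,
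$\nrm{\alpha}_2^2\le c_{pe}c^2\nrm{w}_V^2$ by~\eqref{eq:c1}.

\noindent\textbf{(b).} The first bound is immediate
from~\eqref{eq:cost}. Since $H\alpha\in\mathcal{B}$, we obtain
from~\eqref{eq:identity}, \eqref{eq:dominate}, and~\eqref{eq:cost} that
\begin{align*}
\lambda_\sigma\dist(z,\mathcal{B})^2
&\le3\lambda_\sigma\big(\nrm{E\alpha}_2^2+\nrm{\sigma}_2^2
+\nrm{e_t}_2^2\big)\\
&\le3(V_t+\eta_t).\qedhere
\end{align*}
\end{proof}

\subsection{Practical exponential stability}\label{sec:stability}
We can now state and prove the main result.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:scheme}, let Assumptions~\ref{ass:pe}
and~\ref{ass:L} hold. For every $V_{ROA}>0$, there are $\kappa\in(0,1)$
and $\underline\lambda_\sigma>0$ with the following property. For all
$\lambda_\alpha>0$ and $\lambda_\sigma\ge\underline\lambda_\sigma$, and
with
\begin{align*}
\beta(\eb)\coloneqq7np\lambda_\sigma\eb^2/\kappa,
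\end{align*}
there are $\eb_0,\bar c_{pe}>0$ such that $\beta(\eb_0)\le V_{ROA}$ and,
whenever
\begin{align*}
\eb\le\eb_0,\qquad c_{pe}\eb\le\bar c_{pe},\qquad V_0\le V_{ROA},
\end{align*}
the closed loop under Algorithm~\ref{alg} satisfies, for all $j\ge0$:
Problem~\eqref{eq:mpc} is feasible at time $jn$, $V_{jn}\le V_{ROA}$, and
\begin{align}\label{eq:main}
V_{jn}-\beta(\eb)\le(1-\kappa)^j\big(V_0-\beta(\eb)\big).
\end{align}
None of the constants depends on the data or the noise realization,
except that $\eb_0$ depends on the length $N$.
\end{theorem}
\begin{proof}
Choose $r>0$ such that $\nrm{u}_R\le r$ implies $u\in\mathbb{U}$. Then
any sequence of $V$-norm at most $r$ has its inputs in $\mathbb{U}$ for
$k\ge0$. Set
\begin{align*}
M&=c^2\max\Big\{2,\frac{V_{ROA}}{r^2}\Big\},&
\kappa&=\min\Big\{\frac13,\frac{\gamma}{6M}\Big\},\\
\underline\lambda_\sigma&=\max\Big\{6M,\frac{27c^2}{\kappa^2}\Big\},&
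\bar c_{pe}&=\frac{\kappa}{3c^2\lambda_\alpha}.
\end{align*}
Let $\eb_0$ be the largest $\eb$ that satisfies both~\eqref{eq:small} and
$\beta(\eb)\le V_{ROA}$. With these choices, the factor in
Lemma~\ref{lem:data}(a) is at most $1+\kappa$, and
$\eta_t\le\kappa\beta(\eb)/7\le V_{ROA}$ for all $t$.

Suppose that $V_t\le V_{ROA}$ at some $t=jn$. Let $z$ be the sequence of
Lemma~\ref{lem:data}(b) for the minimizer used at that time.

\noindent\textbf{(i). Upper Bound}\\
Suppose first that $c\nrm{\xi_t}_2\le r$. The trajectory $T_0z$ has
$V$-norm at most $c\nrm{\xi_t}_2\le r$ by~\eqref{eq:c2}, and it vanishes
from time $n\le L-n$ on. It is therefore admissible at time $t$, and
Lemma~\ref{lem:data}(a) gives $V_t\le M\nrm{\xi_t}_2^2+2\eta_t$. If
$c\nrm{\xi_t}_2>r$, the same bound holds because
$V_t\le V_{ROA}\le M\nrm{\xi_t}_2^2$. As $\gamma/2\ge3\kappa M$, we
conclude that
\begin{align}\label{eq:upper}
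\tfrac\gamma2\nrm{\xi_t}_2^2\ge3\kappa(V_t-2\eta_t).
\end{align}

\noindent\textbf{(ii). Recursive Feasibility}\\
Let $w=T_{L-n}z$. By~\eqref{eq:c3}, Lemma~\ref{lem:data}(b), and the
choice of $\underline\lambda_\sigma$,
\begin{align}\label{eq:close}
\nrm{w-z}_V^2&\le\frac{3c^2}{\lambda_\sigma}(V_t+\eta_t)
\le\min\Big\{r^2,\frac{\kappa^2}{9}(V_t+\eta_t)\Big\}.
\end{align}
The inputs of $w$ are those of $z$ before time $L-n$, and those of $w-z$
afterwards. Hence, they lie in $\mathbb{U}$ for $k\ge0$. The trajectory
$w$ has the past $\xi_t$ and, since $n\le L-n$, its inputs on $\I{0,n-1}$
are the ones applied to the plant. Thus, $w_{[0,n-1]}=\xi_{t+n}$.

Form $w^+$ by deleting the first $n$ samples of $w$ and appending $n$
zero samples. This is a trajectory because the state of $w$ at time $L$
is zero. By the above, $w^+$ is admissible at time $t+n$.
Lemma~\ref{lem:data}(a) now gives feasibility at time $t+n$ and
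\begin{align}\label{eq:next}
V_{t+n}\le(1+\kappa)\nrm{w^+}_V^2+2\eta_{t+n}.
\end{align}

\noindent\textbf{(iii). Invariance and Convergence}\\
The triangle inequality, $\nrm{z}_V^2\le V_t$, and~\eqref{eq:close} yield
\begin{align*}
\nrm{w}_V^2\le(1+\kappa/3)^2(V_t+\eta_t)\le(1+\kappa)(V_t+\eta_t).
\end{align*}
The difference $\nrm{w^+}_V^2-\nrm{w}_V^2$ is exactly the left-hand side
of~\eqref{eq:ioss}. Together with~\eqref{eq:upper}, this gives
\begin{align*}
\nrm{w^+}_V^2\le(1-2\kappa)V_t+(1+7\kappa)\eta_t.
\end{align*}
We insert this into~\eqref{eq:next} and use $\kappa\le1/3$ to obtain
\begin{align}\label{eq:iss}
V_{t+n}&\le(1-\kappa)V_t+5\eta_t+2\eta_{t+n}\\
&\le(1-\kappa)V_t+\kappa\beta(\eb).\nonumber
\end{align}
The last expression is at most $V_{ROA}$, so the argument can be
repeated at time $t+n$. Subtracting $\beta(\eb)$ and using induction on
$j$ proves~\eqref{eq:main}.
\end{proof}

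Theorem~\ref{thm:main} contains~\cite[Theorem~3]{BKMA21}. That result
asserts the same invariance and convergence at the optimization instants
for $(\lambda_\alpha,\lambda_\sigma)$ in some box
$[\underline\lambda_\alpha,\overline\lambda_\alpha]\times
[\underline\lambda_\sigma,\overline\lambda_\sigma]$, and for some
continuous, strictly increasing $\beta:[0,\eb_0]\to[0,V_{ROA}]$ with
$\beta(0)=0$. Our $\beta$ has these properties, and any
$0<\underline\lambda_\alpha\le\overline\lambda_\alpha$ and
$\overline\lambda_\sigma\ge\underline\lambda_\sigma$ may be taken. Since
$\gamma W(\xi_{jn})\le V_{jn}$ and every closed-loop sample belongs to
some $\xi_{jn}$, the bound~\eqref{eq:main} controls the input and the
output at all times.

\begin{remark}
Under the conditions of Theorem~\ref{thm:main}, the proof gives three
further conclusions. First, $\beta$ is quadratic in $\eb$, whereas the
function constructed in~\cite{BKMA21} has a linear term. For fixed
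weights, the asymptotic bound on $\nrm{\xi_t}_2$ is thus proportional to
$\eb$. Second, $\eta_t$ involves only the online noise. If that noise
vanishes, then~\eqref{eq:iss} gives exponential convergence to the origin
even though the recorded data are noisy. Third, the choice
$\mathbb{S}=\emptyset$ is allowed, so the non-convex
constraint~\eqref{eq:slack} can be omitted while $\lambda_\sigma$ stays
independent of $\eb$. It is also omitted in~\cite{Bongard,BKMA22}, but
there the slack weight is unbounded as $\eb\to0$.
\end{remark}

\section{Example}\label{sec:example}
Of the four bounds on the weights in~\cite{BKMA21}, only
$\underline\lambda_\sigma$ remains in Theorem~\ref{thm:main}. We show
that it cannot be removed in general when $\mathbb{S}\subseteq\I{0,L-1}$.
Consider
\begin{align*}
x_{k+1}=2x_k+u_k,\qquad y_k=x_k,\qquad\mathbb{U}=[-1,1],
\end{align*}
with $u_{-1}=0$ and $\tilde y_{-1}=y_{-1}=1$, so that $x_0=2$. The point
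$\alpha=0$, $\bar u=0$, $\bar y=-\sigma=(1,0,\dots,0)$ is feasible
for~\eqref{eq:mpc} at $t=0$. Hence,
$V_0\le\lambda_\sigma+\gamma W(\xi_0)$. On the other hand,
$x_{k+1}-1\ge2(x_k-1)$ for all inputs in $\mathbb{U}$, so the state
diverges. If $\lambda_\sigma\le V_{ROA}-\gamma W(\xi_0)$, the set
$V_t\le V_{ROA}$ is therefore not invariant, whatever the values of
$\lambda_\alpha$, $\eb$, and $c_{pe}$. For this plant,
$\underline\lambda_\sigma$ has to grow at least linearly with $V_{ROA}$.

\section{Conclusion}\label{sec:conclusion}
We have proved the robust stability theorem of~\cite{BKMA21} under its
original assumptions from two elementary lemmas. The regularizers keep
the prediction close to the system trajectories, and a linear deadbeat
completion turns it into a trajectory at a proportionally small cost.
The shift argument of nominal MPC then applies. No convexity or
compactness of the input set and no constraint qualification is used.
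Output constraints and one-step implementations lie outside the theorem
of~\cite{BKMA21} and are not treated here. It would be interesting to
see whether the same argument also shortens their analysis.

\end{document}
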